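\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\on}{{\rm on}}
\newcommand{\off}{{\rm off}}

\begin{document}

\title{On the Optimal Distortion of Energy Harvesting Communication Systems With a Leaky Battery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider lossy joint source-channel coding with an adaptive bandwidth mismatch factor and no delay constraint. The transmitter harvests a compound Poisson stream of energy into a finite battery whose leakage rate is a non-decreasing function of its charge. We show that one scalar initial value problem yields a rate $g$, together with explicit power and mismatch policies that achieve it, and that $g$ is nearly optimal for every packet distribution and battery capacity. For smooth, strictly concave channel rate functions, no policy exceeds $\frac{e}{e-1}g$, even if it knows all future arrivals. On the Gaussian channel with convex leakage, no policy exceeds $g$ by more than half a nat. At unit average mismatch, this determines the minimum distortion of a Gaussian source to within a factor $e$, and to within a factor $e^{1+1/e}$ under stationary fading independent of the arrivals. The constants $\frac{e}{e-1}$ and $e$ cannot be improved. For online policies convexity can be weakened, but the additive bound fails for suitable arrivals whenever an idle battery empties in finite time. Finally, for leakage that is linear at low charge and under a mild condition on small packets, we find the exact threshold at which the high-SNR gain from adapting the mismatch factor becomes unbounded.
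\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ensor} nodes that run on harvested energy must store it between arrivals, and stored energy leaks. A node with an ideal battery balances two risks: running empty, and losing energy to overflow. Leakage adds a third, since energy held for later use may be gone by the time it is needed.

Motlagh, Khuzani and Mitran \cite{MKM} formulated lossy source-channel coding for such a node, with a leakage rate that depends on the charge. They derived necessary conditions for a locally optimal policy under exponentially distributed energy packets, and a distortion lower bound that ignores leakage. As they observed, this bound is loose for a leaky battery. Their work therefore leaves open what the optimal distortion is, whether any explicit policy comes close to it, and how much an adaptive mismatch factor can gain when the battery leaks.

\subsection{Contributions}
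We address these questions for Poisson arrival times, arbitrary packet distributions and non-decreasing leakage. Let $\delta$ be the arrival rate, $B(z)$ the tail of the packet size, $\ell(z)$ the leakage rate at charge $z$, $L$ the battery capacity and $R_c(p)$ the channel rate at power $p$. Our results are stated in terms of the solution of
\begin{equation}\label{eq:ode}
g'(z)=\delta B(z)\,\sup_{p>0}\frac{R_c(p)-g(z)}{p+\ell(z)},\qquad g(0)=0 .
\end{equation}
The maximizer in \eqref{eq:ode} is the power to be used at charge $z$. The equation has no free constants and does not involve $L$. It describes a fictitious battery which, at each arrival, keeps the larger of its charge and the new packet and discards the smaller. Our main finding is that this wasteful battery is almost as good as the real one.
\begin{itemize}
\item For every non-decreasing leakage rate and every smooth, strictly concave rate function, an explicit online policy achieves throughput $g(L)$, and no offline policy achieves more than $\frac{e}{e-1}g(L)$ (Theorem \ref{th:mult}).
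\item On the Gaussian channel with convex leakage, no offline policy achieves more than $g(L)+\frac12$ nats (Theorem \ref{th:add}). For online policies a weaker condition suffices, which covers the increasing leakage example of \cite{MKM}. At unit average mismatch, the optimal Gaussian distortion is thus known to within a factor $e$, uniformly in all parameters.
\item Both constants are best possible. For power-law leakage $\ell(z)\propto z^s$, a uniform additive bound holds if and only if $s\ge1$ (Proposition \ref{pr:sharp}).
\item For convex leakage we treat slow fading, which \cite{MKM} left to future work. Under stationary ergodic fading with finite mean gain, independent of the arrivals, the factor $e$ becomes $e^{1+1/e}<3.93$ (Theorem \ref{th:fading}).
\item For a Gaussian source and channel with average mismatch $b$, suppose that $\ell(z)=\alpha z+O(z^2)$ with $\alpha>0$ and that $B(z)=1-O(z)$. Then the high-SNR gain from adapting the mismatch factor is bounded if and only if $b\alpha<\delta$, and we find its order in all cases (Theorem \ref{th:fixed}).
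\end{itemize}

\subsection{Related Work}
The storage model used here was studied without leakage in \cite{KM} and with leakage in \cite{MKM}. The closest guarantees to ours concern ideal batteries in slotted time. Dong, Farnia and \"Ozg\"ur \cite{DFO} obtained a constant gap for Bernoulli arrivals. Shaviv and \"Ozg\"ur \cite{SO} showed that, for any i.i.d.\ arrivals, a fixed fraction policy is within half a nat (about $0.72$ bits) and within a factor $2$ of optimal. Yang and Chen \cite{YC} improved the factor to $\frac e{e-1}$. General utilities are treated in \cite{ABU} and Shannon capacity in \cite{SNO}. These results compare a policy with the rate at the mean harvested power. With leakage that benchmark can be arbitrarily far from the optimum (Section \ref{sec:closed}), so a different benchmark and a different converse are needed. Equation \eqref{eq:ode} supplies the benchmark, and the constants turn out to be the same as for an ideal battery.

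Among works on imperfect storage, \cite{DG} solves an offline problem with constant leakage, and \cite{BZ} treats charge-dependent storage losses by dynamic programming. Lyapunov control with leakage is analyzed in \cite{WMZZ}, with a gap that depends on the system parameters. Online learning for linearly leaking storage, against a class of fixed policies, is studied in \cite{AN}. We know of no earlier approximation of the optimum under leakage that is uniform in the parameters.

Some of our tools are borrowed. The proof of the factor $\frac e{e-1}$ follows the pattern of the ex ante relaxation for sequential pricing \cite{Yan}. Bounding offline policies with a causal price process is an instance of information relaxation duality \cite{BSS}. The bound on the gain from water-filling is in the spirit of \cite{ZE}.

Section \ref{sec:prelim} describes the model and Section \ref{sec:problem} the optimization problem. Section \ref{sec:main} contains the main theorems. Section \ref{sec:gauss} treats the Gaussian case, Section \ref{sec:num} revisits an example of \cite{MKM}, and Section \ref{sec:concl} concludes.

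\section{Preliminaries}\label{sec:prelim}
Rates are in nats. We write $x\wedge y=\min\{x,y\}$ and $x\vee y=\max\{x,y\}$.

\subsection{Communication Model}
We use the continuous-time model of \cite{MKM}, in which coding blocks are long in symbols but short on the time scale of the battery. At time $t$ the transmitter uses power $p(t)$ and spends $\kappa(t)$ channel uses per source symbol. The symbols sent at that time have distortion $D_s(\kappa(t)R_c(p(t)))$, where $D_s$ is the distortion-rate function of the source. We put $q=1/\kappa$ and allow $q=0$, which means that no source symbols are being sent. Throughout, we assume the following.
\begin{description}
\item[{[S]}] $D_s$ is finite, continuous, convex and non-increasing on $[0,\infty)$.
\item[{[C]}] $R_c$ is continuously differentiable on $[0,\infty)$, $R_c(0)=0$, and $R_c'$ decreases strictly to $0$.
\end{description}
Let $R_\infty:=\sup_pR_c(p)\le\infty$. For $v>0$ define
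\begin{equation}\label{eq:psi}
\Psi(v):=\max_{p\ge0}\,[R_c(p)-vp],
\end{equation}
and let $P(v)$ be the maximizer. Thus $P$ is the inverse of $R_c'$ on $(0,R_c'(0)]$ and vanishes beyond that interval. Also $\Psi'=-P$, and $\Psi$ maps $(0,R_c'(0)]$ decreasingly onto $[0,R_\infty)$.

\subsection{Storage Model}
Positive i.i.d.\ packets $E_1,E_2,\dots$ arrive at the epochs $T_1<T_2<\cdots$ of an independent Poisson process of rate $\delta$. The capacity $L$ is finite. Replacing $E_n$ by $E_n\wedge L$ changes neither the system nor the tail $B(z)=\mathbb P[E>z]$ on $[0,L)$, so we assume $E\le L$. The leakage rate always satisfies the following condition, which allows constant leakage.
\begin{description}
\item[{[L]}] $\ell(0)=0$, and $\ell$ is non-decreasing on $[0,L]$ and continuous on $(0,L]$.
\end{description}
The arrival statistics enter our bounds through the concave function
\begin{equation}
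\mu(z):=\delta\,\EE[E\wedge z]=\delta\int_0^zB(x)\,dx .
\end{equation}
If $w$ is continuous and $W(z)=\int_0^zw(x)\,dx$, then Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\delta\,\EE[W(z\vee E)-W(z)]=\int_z^Lw\,d\mu .
\end{equation}

A \emph{power policy} is a measurable process $p(t)\ge0$ together with a charge process $Z(t)\in[0,L]$. The charge is absolutely continuous between arrivals and satisfies
\begin{equation}
Z'(t)=-p(t)-\ell(Z(t)),\qquad Z(T_n)=(Z(T_n^-)+E_n)\wedge L .
\end{equation}
In particular $p(t)=0$ for almost every $t$ with $Z(t)=0$. A policy is \emph{online} if it is adapted to a filtration that, at each time, contains the past arrivals and is independent of the future ones. An \emph{offline} policy may depend on all arrivals and on any other randomness.

A policy is \emph{stationary} if $p(t)=p(Z(t))$, where $p(0)=0$ and $p(\cdot)$ is continuous, positive and bounded on $(0,L]$. We use the following standard fact (\cite{Asm}; see \cite[Theorem 1]{MKM}). Under a stationary policy, $Z$ has a unique stationary law $\pi$, and time averages of bounded functions of $Z$ converge to their means under $\pi$. This law consists of an atom $\pi_0\ge0$ at zero and a density $f$ on $(0,L]$, with
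\begin{equation}\label{eq:level}
f(z)\,(p(z)+\ell(z))=\delta\pi_0B(z)+\delta\int_0^zB(z-x)f(x)\,dx .
\end{equation}
We write $\pi(z)$ for its distribution function.

\section{Problem Formulation}\label{sec:problem}
The source emits one symbol per $b$ channel uses, where $b>0$ is fixed; in \cite{MKM}, $b=1$. A \emph{scheme} is a power policy together with a process $q(t)\ge0$ such that
\begin{equation}
\lim_{T\to\infty}\frac1T\,\EE\int_0^Tq(t)\,dt=\frac1b .
\end{equation}
As in \cite{MKM}, delay is not constrained. The average distortion per source symbol is
\begin{equation}
D_{\rm avg}:=\limsup_{T\to\infty}\frac bT\,\EE\int_0^Tq(t)\,D_s\!\left(\frac{R_c(p(t))}{q(t)}\right)dt,
\end{equation}
where the integrand is zero when $q(t)=0$. Let $D_\on$ and $D_\off$ be its infima over online and offline schemes. The \emph{throughput} of a power policy is
\begin{equation}\label{eq:rho}
\rho(p):=\limsup_{T\to\infty}\frac1T\,\EE\int_0^TR_c(p(t))\,dt ,
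\end{equation}
and $\rho_\on\le\rho_\off$ are its suprema over online and offline policies.

It is shown in \cite[Lemma 2]{MKM} that locally optimal schemes keep the instantaneous distortion constant. The global form of that observation reduces the problem to one about throughput.

\begin{lemma}\label{le:reduce}
Every scheme with power policy $p$ has $D_{\rm avg}\ge D_s(b\rho(p))$. If \eqref{eq:rho} is a positive limit, as it is for stationary policies, then $q(t)=R_c(p(t))/(b\rho(p))$ attains equality.
\end{lemma}
\begin{proof}
Let $\bar q_T$ and $\bar r_T$ be the expected averages of $q$ and $R_c(p)$ over $[0,T]$. Apply Jensen's inequality to the probability measure proportional to $q\,dt\,d\mathbb P$. Since $D_s$ is convex and non-increasing,
\[
\frac1T\,\EE\int_0^TqD_s(R_c(p)/q)\,dt\ge\bar q_T\,D_s(\bar r_T/\bar q_T).
\]
Letting $T\to\infty$ proves the bound. For the stated $q$, the argument of $D_s$ equals $b\rho(p)$ whenever $q>0$.
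\end{proof}

\section{Main Results}\label{sec:main}
For $\gamma\ge0$ let
\begin{equation}
\varphi(z,\gamma):=\sup_{p>0}\frac{R_c(p)-\gamma}{p+\ell(z)},
\end{equation}
with $\ell(0^+)$ in place of $\ell(0)$ at $z=0$. If $\gamma\ge R_\infty$, then $\varphi=0$. If $\gamma<R_\infty$, then by \eqref{eq:psi} $\varphi(z,\gamma)$ is the unique root $v\in(0,R_c'(0)]$ of
\begin{equation}\label{eq:root}
\Psi(v)-\ell(z)v=\gamma .
\end{equation}
For $0<\gamma<R_\infty$ the supremum is attained at $P(v)>0$. Thus $\varphi$ is bounded, continuous and non-increasing in both arguments.

\begin{lemma}\label{le:ode}
Equation \eqref{eq:ode} has a unique absolutely continuous solution, and $0<g(z)<R_\infty$ on $(0,L]$. The function $v(z):=\varphi(z,g(z))$ is continuous, positive and non-increasing on $[0,L]$, and for $z>0$
\begin{equation}\label{eq:identities}
g(z)=\int_0^zv\,d\mu=\Psi(v(z))-\ell(z)v(z).
\end{equation}
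The maximizer $p^\circ(z):=P(v(z))$, with $p^\circ(0):=0$, is a non-decreasing stationary policy.
\end{lemma}
\begin{proof}
Carath\'eodory's theorem gives a solution, which is non-decreasing. Since $\varphi$ is non-increasing in $\gamma$, the distance between two solutions cannot grow, which gives uniqueness. We have $g(z)>0$ for $z>0$ because $B(0^+)=1$ and $\varphi(z,0)>0$. If $R_\infty<\infty$, then $\varphi(z,\gamma)\le R_\infty-\gamma$ for $R_c(1)\le\gamma\le R_\infty$, so Gronwall's inequality keeps $g$ below $R_\infty$. The other claims follow from \eqref{eq:root} and the monotonicity of $\varphi$, $g$ and $P$.
\end{proof}

The proposed scheme uses the power $p^\circ(z)$ and the mismatch factor
\begin{equation}
\kappa^\circ(z)=\frac{b\,\rho(p^\circ)}{R_c(p^\circ(z))},
\end{equation}
which is non-increasing in the charge. By Lemma \ref{le:reduce}, its distortion is $D_s(b\rho(p^\circ))$.

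\begin{theorem}\label{th:mult}
Under {\rm[S]}, {\rm[C]} and {\rm[L]}, for every packet distribution and every capacity $L$,
\begin{equation}
g(L)\le\rho(p^\circ)\le\rho_\on\le\rho_\off\le\frac e{e-1}\,g(L).
\end{equation}
Consequently $D_s\big(\frac{e}{e-1}bg(L)\big)\le D_\off\le D_\on\le D_s(bg(L))$. If every packet fills the battery, then $\rho_\on=g(L)$.
\end{theorem}

\begin{theorem}\label{th:add}
Assume in addition that $c:=\sup_{p>0}pR_c'(p)<\infty$.
\begin{enumerate}
\item[(i)] If $\ell(z)/\mu(z)$ is non-decreasing on $(0,L]$, then $\rho_\on\le g(L)+c$, and so $D_\on\ge D_s(b(g(L)+c))$.
\item[(ii)] If $\ell$ is convex on $[0,L]$, then for every packet distribution $\rho_\off\le g(L)+c$, and so $D_\off\ge D_s(b(g(L)+c))$.
\end{enumerate}
\end{theorem}

The distortion statements follow from the throughput statements by Lemma \ref{le:reduce}. We prove the latter in the next three subsections.

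\subsection{Distortion Lower Bounds}
By Lemma \ref{le:reduce}, every upper bound on throughput is a lower bound on distortion. We give three bounds that account for leakage. Call $w$ a \emph{price function} if it is continuous, positive and non-increasing on $[0,L]$, and put $W(z)=\int_0^zw(x)\,dx$. For any policy, almost everywhere between arrivals,
\begin{equation}\label{eq:drift}
R_c(p)+\frac{d}{dt}W(Z)\le
\begin{cases}\Psi(w(Z))-\ell(Z)w(Z),&Z>0,\\ 0,&Z=0.\end{cases}
\end{equation}

\begin{lemma}\label{le:exante}
For $0<\gamma<R_\infty$, we have $\rho_\off\le\gamma+\int_0^L\varphi(z,\gamma)\,d\mu(z)$.
\end{lemma}
\begin{proof}
Take $w=\varphi(\cdot,\gamma)$. By \eqref{eq:root}, the right side of \eqref{eq:drift} is at most $\gamma$. Since $W$ is concave and $W(0)=0$, the $n$th arrival raises $W(Z)$ by at most $W(E_n)$. Hence, on every sample path,
\[
\int_0^TR_c(p)\,dt\le W(L)+\gamma T+\sum_{T_n\le T}W(E_n).
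\]
Take expectations and use \eqref{eq:fubini} with $z=0$.
\end{proof}

For a price function $w$, define
\begin{align}
H_w(z)&:=\Psi(w(z))+\big(\mu(z)-\ell(z)\big)w(z)+\int_z^Lw\,d\mu,\\
J(w)&:=\max\Big\{\int_0^Lw\,d\mu,\ \sup_{0<z\le L}H_w(z)\Big\}.
\end{align}

\begin{lemma}\label{le:online}
For every price function $w$, we have $\rho_\on\le J(w)$.
\end{lemma}
\begin{proof}
Write $z+E=(z\vee E)+(z\wedge E)$. Since $w$ is non-increasing, a packet $E$ arriving at charge $z$ raises $W$ by at most
\begin{equation}\label{eq:jump}
j(z,E):=W(z\vee E)-W(z)+w(z)\,(z\wedge E).
\end{equation}
By \eqref{eq:fubini},
\begin{equation}\label{eq:meanjump}
\delta\,\EE[j(z,E)]=\int_z^Lw\,d\mu+\mu(z)w(z).
\end{equation}
For an online policy, the compensation formula for Poisson arrivals says that $\EE\sum_{T_n\le T}j(Z(T_n^-),E_n)$ is the expected integral of \eqref{eq:meanjump} along $Z$ over $[0,T]$. The sum of \eqref{eq:meanjump} and the right side of \eqref{eq:drift} is at most $J(w)$ at every charge. Therefore $\EE\int_0^TR_c(p)\,dt\le W(L)+TJ(w)$.
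\end{proof}

This argument fails for offline policies, whose charge may be correlated with the next arrival. For convex leakage we recover the same bound by attaching the price to an auxiliary process that the policy cannot influence.

\begin{lemma}\label{le:offline}
Let $\ell$ be convex, let $w$ be a price function and let $\epsilon>0$. There is a process $\xi(t)$, determined by the arrivals and taking values in a compact subset of $(0,\infty)$, such that every offline policy satisfies
\begin{equation}\label{eq:price}
\limsup_{T\to\infty}\frac1T\,\EE\int_0^T\big[\Psi(\xi(t))+\xi(t)p(t)\big]dt\le J(w)+\epsilon .
\end{equation}
In particular, $\rho_\off\le J(w)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:offline}.
\end{proof}

\begin{remark}\label{re:jensen}
The constant price $w=R_c'(\mu(L))$ gives $J(w)\le R_c(\mu(L))$. This is the leakage-free bound used in \cite{KM,MKM}.
\end{remark}

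\subsection{Achievable Resource Allocation Scheme}
For a stationary policy $p$ and $0<z\le L$, let
\begin{equation}
F_p(z):=\exp\Big(-\int_z^L\frac{d\mu}{p+\ell}\Big).
\end{equation}
With an atom $F_p(0^+)$ at zero, this is a distribution function on $[0,L]$. It plays the role of $\pi$ for the fictitious battery that jumps from $z$ to $z\vee E$.

\begin{lemma}\label{le:max}
For every stationary policy $p$,
\begin{enumerate}
\item[(a)] $\pi(z)\le F_p(z)$ for $0<z\le L$;
\item[(b)] $\int_{0^+}^LR_c(p)\,dF_p\le g(L)$, with equality for $p=p^\circ$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $B(z-x)\ge B(z)$, equation \eqref{eq:level} gives $d\pi\ge\pi\,d\mu/(p+\ell)$ on $(0,L]$, whereas $dF_p=F_p\,d\mu/(p+\ell)$. So $\pi/F_p$ is non-decreasing. It equals $1$ at $L$, which proves (a).

By \eqref{eq:ode}, $dg\ge(R_c(p)-g)\,d\mu/(p+\ell)$, with equality for $p^\circ$. Hence $d(gF_p)\ge R_c(p)\,dF_p$, again with equality for $p^\circ$. Integrating over $(0,L]$ proves (b).
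\end{proof}

The function $R_c(p^\circ(z))$ is non-decreasing and vanishes at zero. The stochastic ordering in (a), followed by (b), therefore gives
\begin{equation}\label{eq:ach}
\rho(p^\circ)=\int R_c(p^\circ)\,d\pi\ge\int_{0^+}^LR_c(p^\circ)\,dF_{p^\circ}=g(L).
\end{equation}

\subsection{The Gap Between the Bounds}
\begin{proof}[Proof of Theorem \ref{th:mult}]
The first inequality is \eqref{eq:ach}. For the last one, fix $0<\gamma<R_\infty$ and consider the non-decreasing stationary policy $p_\gamma(z)=P(\varphi(z,\gamma))$, $z>0$. Put
\[
d\nu=\frac{d\mu}{p_\gamma+\ell},\qquad\Lambda(\gamma)=\int_0^Ld\nu,\qquad I(\gamma)=\int_0^LR_c(p_\gamma)\,d\nu .
\]
Since $R_c(p_\gamma)-\gamma=(p_\gamma+\ell)\varphi(\cdot,\gamma)$, Lemma \ref{le:exante} reads
\begin{equation}\label{eq:exante2}
\rho_\off\le\gamma(1-\Lambda(\gamma))+I(\gamma).
\end{equation}
The same identity gives $p_\gamma\ge R_c^{-1}(\gamma)$. Thus $\Lambda$ is finite, is continuous by dominated convergence, and tends to $0$ as $\gamma\uparrow R_\infty$.

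Both $R_c(p_\gamma)$ and $F_{p_\gamma}$ are non-decreasing in $z$, and $\int F_{p_\gamma}d\nu=1-e^{-\Lambda}$. Lemma \ref{le:max}(b) and Chebyshev's integral inequality yield
\[
g(L)\ge\int_0^LR_c(p_\gamma)F_{p_\gamma}\,d\nu\ge\frac{1-e^{-\Lambda(\gamma)}}{\Lambda(\gamma)}\,I(\gamma).
\]
So $I(\gamma)\le\frac e{e-1}g(L)$ whenever $\Lambda(\gamma)\le1$. If $\Lambda(\gamma)=1$ for some $\gamma$, use that $\gamma$ in \eqref{eq:exante2}. Otherwise $\Lambda<1$ throughout, and we let $\gamma\downarrow0$. In both cases $\rho_\off\le\frac e{e-1}g(L)$.

Finally, if $E=L$ almost surely, the last term of \eqref{eq:jump} can be dropped. The proof of Lemma \ref{le:online} with $w=v$, together with \eqref{eq:identities}, then gives $\rho_\on\le g(L)$.
\end{proof}

For the additive gap we again use $v$ as the price function. By \eqref{eq:identities},
\begin{equation}\label{eq:Jv}
J(v)=g(L)+\sup_{0<z\le L}\mu(z)v(z).
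\end{equation}
Here $\mu(z)$ is the rate at which the fictitious battery discards energy at charge $z$, and $v(z)$ is the price of that energy. The next lemma bounds their product uniformly.

\begin{lemma}\label{le:key}
If $\ell/\mu$ is non-decreasing on $(0,L]$, then $\mu(z)v(z)\le c$ on $[0,L]$.
\end{lemma}
\begin{proof}
The function $\mu v$ is continuous and vanishes at zero. Suppose that it exceeds $c$ at some $z_1$. Then there is $z_0\in(0,z_1)$ such that $\mu v=c$ at $z_0$ and $\mu v\ge c$ on $[z_0,z_1]$. Let the subscripts $0$ and $1$ denote values at $z_0$ and $z_1$. First,
\[
g_1-g_0=\int_{z_0}^{z_1}\mu v\,\frac{d\mu}{\mu}\ge c\ln\frac{\mu_1}{\mu_0}.
\]
Second, $\ell v=(\ell/\mu)(\mu v)$ gives $\ell_1v_1\ge\ell_0v_0$. Third, $P(x)\le c/x$ by the definition of $c$, so
\[
\Psi(v_1)-\Psi(v_0)=\int_{v_1}^{v_0}P(x)\,dx\le c\ln\frac{v_0}{v_1}.
\]
Since $\Psi(v)=g+\ell v$, these three facts imply $\mu_1/\mu_0\le v_0/v_1$. That is, $\mu_1v_1\le c$, a contradiction.
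\end{proof}

\begin{proof}[Proof of Theorem \ref{th:add}]
Part (i) follows from Lemma \ref{le:online}, equation \eqref{eq:Jv} and Lemma \ref{le:key}. If $\ell$ is convex, then $\ell(z)/z$ is non-decreasing, while $\mu(z)/z$ is always non-increasing. So Lemma \ref{le:key} applies for every packet distribution, and (ii) follows from Lemma \ref{le:offline}.
\end{proof}

\section{Gaussian Source and Channel}\label{sec:gauss}
Now let $D_s(R)=\sigma^2e^{-2R}$ and $R_c(p)=\frac12\ln(1+p/N)$, so that $c=\frac12$. Define
\begin{equation}\label{eq:Dcirc}
D^\circ:=\sigma^2e^{-2bg(L)} .
\end{equation}
Theorems \ref{th:mult} and \ref{th:add} give the following.

\begin{corollary}\label{co:gauss}
If $\ell$ is convex, then for every packet distribution, capacity and noise power,
\begin{equation}\label{eq:factor}
e^{-b}D^\circ\le D_\off\le D_\on\le D^\circ .
\end{equation}
If only $\ell/\mu$ is non-decreasing, then $e^{-b}D^\circ\le D_\on\le D^\circ$.
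\end{corollary}

\begin{remark}
For convex leakage, the lower bound in \eqref{eq:factor} holds for arbitrary codes, with or without separation. Let the $k$th channel symbol $X_k$ draw power $X_k^2$ during a slot of any fixed duration. Allow feedback, and let both ends know the whole arrival process $A$, which is independent of the source. If $m$ source symbols are reproduced with distortion $D$ after $n$ channel uses, the standard converse conditioned on $A$ gives
\[
\frac m2\ln\frac{\sigma^2}D\le\sum_{k=1}^n\EE\,R_c\big(\EE[X_k^2\mid A]\big).
\]
With $\bar p(t)=\EE[p(t)\mid A]$, we have $R_c(\bar p)\le\Psi(\xi)+\xi\bar p$ and $\EE[\xi\bar p]=\EE[\xi p]$. Hence \eqref{eq:price} with $w=v$ gives $\liminf D\ge e^{-b}D^\circ$ as $n\to\infty$ with $n/m\to b$.
\end{remark}

\subsection{A Closed Form and Sharpness}\label{sec:closed}
Equation \eqref{eq:ode} can be solved explicitly when $\ell$ is proportional to $\mu$. This includes ideal batteries, linear leakage with full recharges, and $\ell(z)\propto1-e^{-\lambda z}$ with $B(z)=e^{-\lambda z}$.

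\begin{proposition}\label{pr:closed}
Let $\ell=a\mu$ with $a\ge0$, and let $y=y(z)\ge1$ solve
\begin{equation}\label{eq:y}
y^a(y-1)-\frac{y^a-1}{a}=\frac{\mu(z)}N,
\end{equation}
where $(y^a-1)/a$ means $\ln y$ if $a=0$. Then
\begin{equation}\label{eq:closed}
p^\circ(z)=N(y^{1+a}-1),\qquad g(z)=\frac{1+a}2\Big(\ln y-1+\frac1y\Big).
\end{equation}
\end{proposition}
\begin{proof}
The left side of \eqref{eq:y} vanishes at $y=1$, has derivative $(1+a)y^{a-1}(y-1)$ and is unbounded, so $y$ is well defined. Put $v=1/(2Ny^{1+a})$ and define $g$ by \eqref{eq:closed}. Then $2v\,d\mu=(1+a)(y-1)y^{-2}dy=2\,dg$. Moreover
\[
2\Psi(v)=(1+a)\ln y-1+y^{-1-a},\qquad2a\mu v=a-\frac{1+a}y+y^{-1-a},
\]
so $\Psi(v)-\ell v=g$. By \eqref{eq:root}, $g$ solves \eqref{eq:ode}, and $P(v)=N(y^{1+a}-1)$.
\end{proof}

As $N\to0$, equation \eqref{eq:closed} gives
\begin{equation}\label{eq:highsnr}
2g(L)=\ln\frac{\mu(L)}N-1-a+o(1).
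\end{equation}
By Corollary \ref{co:gauss}, $D_\on$ then exceeds the leakage-free bound $\sigma^2(1+\mu(L)/N)^{-b}$ by a factor that is asymptotically at least $e^{ab}$. That bound can therefore be arbitrarily loose.

\begin{proposition}\label{pr:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] Over rate functions satisfying {\rm[C]}, the constant $\frac e{e-1}$ in Theorem \ref{th:mult} cannot be reduced, even for online policies.
\item[(b)] On the Gaussian channel, the constant $c=\frac12$ in Theorem \ref{th:add} and the factor $e^{-b}$ in Corollary \ref{co:gauss} cannot be improved.
\item[(c)] If $\int_0^Ldz/\ell(z)<\infty$, then for some arrival rate and exponential packet distribution, $\rho_\on-g(L)\to\infty$ on the Gaussian channel as $N\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

The integral in (c) is the time in which a full, idle battery empties. For $\ell(z)\propto z^s$, part (c) applies when $0\le s<1$, and Theorem \ref{th:add}(ii) applies when $s\ge1$.

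\subsection{Slow Fading}
Let the rate at time $t$ be $r(h(t),p(t))$, where $r(h,p)=\frac12\ln(1+hp/N)$. The gain $h(t)\ge0$ is a measurable, stationary and ergodic process, independent of the arrivals, with $0<\EE[h]<\infty$. Its memory is arbitrary. Online schemes know the gain causally, and offline schemes know it in advance. Section \ref{sec:problem} applies unchanged with $r(h(t),p(t))$ in place of $R_c(p(t))$.

\begin{theorem}\label{th:fading}
Let $\ell$ be convex, and define $g$ and $D^\circ$ by \eqref{eq:ode} and \eqref{eq:Dcirc} with $R_c(p):=\EE[r(h,p)]$. Then
\begin{equation}
e^{-b(1+1/e)}D^\circ\le D_\off\le D_\on\le D^\circ .
\end{equation}
The upper bound is met by a scheme in which only the mismatch factor reacts to the fading.
\end{theorem}
\begin{proof}
This $R_c$ satisfies [C], with $c\le\frac12$. Under $p^\circ$ the charge is independent of the gain, so the throughput is at least $g(L)$ by \eqref{eq:ach}. Lemma \ref{le:reduce} gives the upper bound.

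For $x>0$, let $\Psi_h(x)=\max_{p\ge0}[r(h,p)-xp]$. Let $P_h\le1/(2x)$ be the maximizer, and put $\bar p=\EE[P_h]$. If $\bar p>0$, then
\[
r(h,P_h)\le r(h,\bar p)+\frac12\ln\Big(1\vee\frac{P_h}{\bar p}\Big)\le r(h,\bar p)+\frac{P_h}{2e\bar p}.
\]
Subtracting $xP_h$ and averaging gives $\EE[\Psi_h(x)]\le\Psi(x)+\frac1{2e}$. This also holds trivially if $\bar p=0$.

The process $\xi$ of Lemma \ref{le:offline} is independent of the gain. Hence every offline policy satisfies
\[
\EE\,r(h(t),p(t))\le\EE\big[\Psi_{h(t)}(\xi(t))+\xi(t)p(t)\big]\le\EE\big[\Psi(\xi(t))+\xi(t)p(t)\big]+\frac1{2e}.
\]
By \eqref{eq:price} with $w=v$, equation \eqref{eq:Jv} and Lemma \ref{le:key}, its throughput is at most $g(L)+\frac12+\frac1{2e}$. Lemma \ref{le:reduce} gives the lower bound.
\end{proof}

\subsection{A Constant Bandwidth Mismatch Factor}
We return to the channel without fading. Let $D_{\rm fix}$ be the infimum of $D_{\rm avg}$ over online schemes with $\kappa(t)\equiv b$. For an ideal battery, the numerical results of \cite{MKM} show a small gain from adapting $\kappa$. Leakage can make the gain unbounded.

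\begin{theorem}\label{th:fixed}
Suppose that $\ell(z)=\alpha z+O(z^2)$ with $\alpha>0$, and that $B(z)=1-O(z)$, as $z\downarrow0$. As $N\to0$ with all other parameters fixed, $D_\on=\Theta(N^b)$ and
\begin{equation}
D_{\rm fix}=\begin{cases}
\Theta(N^b),&b\alpha<\delta,\\
\Theta\big(N^b\ln^{b+1}(1/N)\big),&b\alpha=\delta,\\
\Theta(N^{\delta/\alpha}),&b\alpha>\delta.
\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:fixed}.
\end{proof}

The reason is that a gap of length $t$ between arrivals has probability $e^{-\delta t}$ and leaves a charge of order at most $e^{-\alpha t}$. A constant mismatch factor must keep sending source symbols during such a gap, while an adaptive one can wait.

\section{Numerical Results}\label{sec:num}
The Gaussian example with increasing leakage in \cite{MKM} has $\sigma^2=N=b=\delta=1$, $B(z)=e^{-z}$ and $\ell(z)=1-e^{-z}$. Here $\ell=\mu$, so Proposition \ref{pr:closed} applies with $a=1$. With $s=\sqrt{\mu(L)}$,
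\[
p^\circ(z)=\mu(z)+2\sqrt{\mu(z)},\qquad D^\circ=\frac{e^{2s/(1+s)}}{(1+s)^2}.
\]
For a specific system, Lemma \ref{le:online} can give much more than the universal factor $e$. Let $g_{\rm id}$ and $v_{\rm id}$ be the functions of Lemma \ref{le:ode} for the ideal battery, that is, for $a=0$. Since $\mu-\ell=0$, equation \eqref{eq:identities} gives $J(v_{\rm id})=g_{\rm id}(L)$. Hence $D_\on\ge e^{-2g_{\rm id}(L)}$.

\begin{table}[h]
\centering
\caption{Distortion bounds for $\ell(z)=1-e^{-z}$. The second and fourth columns are quoted from Table II of \cite{MKM}.}\label{tab}
\begin{tabular}{ccccc}
\hline\hline
$L$&Lower bound of \cite{MKM}&New lower bound&Numerical search in \cite{MKM}&$D^\circ$\\
\hline
1&0.6127&0.715&0.7445&0.753\\
2&0.5363&0.657&0.6876&0.704\\
3&0.5128&0.639&0.6659&0.688\\
4&0.5046&0.632&0.6596&0.683\\
5&0.5017&0.630&0.6566&0.681\\
\hline
\end{tabular}
\end{table}

Table \ref{tab} evaluates these closed forms. The distortions reported in \cite{MKM} were $21$--$30\%$ above the lower bound available there. They are in fact within $5\%$ of the online optimum. As $L\to\infty$, our two bounds tend to about $0.629$ and to $e/4\approx0.680$. This example also has $b\alpha=\delta$, so by Theorem \ref{th:fixed} its gain from adaptation grows as $\ln^2(1/N)$.

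\section{Conclusion}\label{sec:concl}
For Poisson arrival times and non-decreasing leakage, equation \eqref{eq:ode} determines the optimal throughput, online or offline, to within a factor $\frac e{e-1}$. For convex leakage and unit average mismatch, it determines the optimal Gaussian distortion to within a factor $e$. It also provides one power policy that meets these guarantees for every battery capacity.

Our results do not cover decreasing leakage or non-Poisson arrival times. It also remains open whether the offline additive bound holds under the weaker hypothesis of Theorem \ref{th:add}(i).

\appendices
\section{}\label{app:offline}
We prove Lemma \ref{le:offline}. A convex $\ell$ satisfying [L] is continuous at zero, so $H_w\le J(w)$ on all of $[0,L]$. Bernstein polynomials converge uniformly and preserve positivity, monotonicity and convexity. Subtract a small multiple of $z$ from such an approximation of $w$, and a small constant from one of $\ell$. This gives polynomials $\tilde w$ and $\tilde\ell$ with the following properties on $[0,L]$:
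\begin{itemize}
\item $\tilde w>0$ and $\tilde w'<0$;
\item $\tilde\ell$ is convex and non-decreasing, and $\tilde\ell\le\ell$;
\item for all $y\in[0,L]$,
\begin{equation}\label{eq:approx}
\Psi(\tilde w(y))+\big(\mu(y)-\tilde\ell(y)\big)\tilde w(y)+\int_y^L\tilde w\,d\mu\le J(w)+\epsilon .
\end{equation}
\end{itemize}
In the rest of the proof, $W$ and $j$ are formed from $\tilde w$.

Define a process $Y(t)\in[0,L]$ with $Y(0)=0$ as follows. At an arrival it jumps to $Y\vee E$. Between arrivals it obeys
\[
Y'=\tilde\ell'(Y)\,\frac{\tilde w(Y)}{\tilde w'(Y)}\le0
\]
while it is positive, and it stays at zero if it gets there. Thus $Y$ is a causal function of the arrivals alone. Put $\xi=\tilde w(Y)$. Given any policy, consider the tangent to $W$ at $Y$, evaluated at the true charge:
\[
\Phi:=W(Y)+\tilde w(Y)(Z-Y).
\]
This process is bounded by a constant.

Between arrivals, when $Y>0$,
\[
\Phi'=\tilde w'(Y)Y'(Z-Y)+\tilde w(Y)Z'=\xi\big[\tilde\ell'(Y)(Z-Y)-\ell(Z)-p\big]\le-\xi\big[\tilde\ell(Y)+p\big].
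\]
The inequality holds because $\ell(Z)\ge\tilde\ell(Z)\ge\tilde\ell(Y)+\tilde\ell'(Y)(Z-Y)$. When $Y=0$, we have $\Phi'=-\xi[\ell(Z)+p]$, and the same bound holds because $\ell(Z)\ge0\ge\tilde\ell(0)$.

At an arrival, $Z$ grows by at most $E$. If $E\le Y$, then $\Phi$ grows by at most $\tilde w(Y)E$. If $E>Y$, it grows by at most
\[
W(E)+\tilde w(E)Z-W(Y)-\tilde w(Y)(Z-Y)\le W(E)-W(Y)+\tilde w(Y)Y,
\]
since $\tilde w(E)\le\tilde w(Y)$ and $Z\ge0$. In both cases the bound is $j(Y,E)$, which does not involve $Z$.

Hence, on every sample path and with a constant $C$ independent of $T$,
\[
\int_0^T\xi p\,dt\le C-\int_0^T\xi\,\tilde\ell(Y)\,dt+\sum_{T_n\le T}j(Y(T_n^-),E_n).
\]
The right side does not depend on the policy. Since $Y$ is causal, the compensation formula and \eqref{eq:meanjump} give
\[
\EE\int_0^T\xi p\,dt\le C+\EE\int_0^T\Big[\big(\mu(Y)-\tilde\ell(Y)\big)\tilde w(Y)+\int_Y^L\tilde w\,d\mu\Big]dt .
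\]
Adding $\EE\int_0^T\Psi(\xi)\,dt$ and using \eqref{eq:approx} proves \eqref{eq:price}. Finally, $R_c(p)\le\Psi(\xi)+\xi p$ and $\epsilon$ is arbitrary, so $\rho_\off\le J(w)$.

\section{}\label{app:sharp}
We prove Proposition \ref{pr:sharp}. Let $B(z)=e^{-\lambda z}$ on $[0,L)$. If $p(z)+\ell(z)$ equals a constant $\theta$ on $(0,L]$, then \eqref{eq:level} gives
\begin{equation}\label{eq:expdensity}
f(z)=\pi_0\frac\delta\theta e^{(\delta/\theta-\lambda)z}.
\end{equation}
For (a) and (b), take $\ell=0$ and $\delta=\lambda=\theta=1$. Then $\mu(L)\le1$ and $\pi_0=1/(1+L)$, so this stationary policy has throughput $\frac L{1+L}R_c(1)$.

(a) The function $R_c(p)=p(1+p^k)^{-1/k}$, $k\ge1$, satisfies [C] and $R_c(p)\le p\wedge1$. Hence $\varphi(z,\gamma)\le1-\gamma$ for $\gamma\le1$, and so $g(L)\le1-e^{-\mu(L)}\le1-1/e$. On the other hand, $\rho_\on\ge2^{-1/k}L/(1+L)$, which tends to $1$ as $k,L\to\infty$.

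(b) Take $L=1/N$ and let $N\to0$. The throughput above is $\frac12\ln(1/N)+o(1)$. By Proposition \ref{pr:closed}, $g(L)$ is at most the value corresponding to $\mu(L)=1$, which by \eqref{eq:highsnr} is $\frac12\ln(1/N)-\frac12+o(1)$. Lemma \ref{le:reduce} transfers this gap to the distortion.

(c) Take $\delta=2\lambda\ell(L)$ and $\theta=\frac32\ell(L)$, so that $p(z)=\theta-\ell(z)\ge\ell(L)/2$. By \eqref{eq:expdensity}, $1/\pi_0=1+4(e^{\lambda L/3}-1)$, and so $\pi_0\le e^{-\lambda L/3}$. By dominated convergence, as $\lambda\to\infty$,
\[
\Lambda_0:=\int_0^L\frac{d\mu}\ell=2\lambda\ell(L)\int_0^L\frac{e^{-\lambda z}}{\ell(z)}\,dz=o(\lambda).
\]
Fix $\lambda$ so large that $\pi_0<e^{-\Lambda_0}$. As $N\to0$,
\[
\rho_\on\ge\frac{1-\pi_0}2\ln\frac1N-O(1).
\]
The measure $dF_{p^\circ}$ has mass at most $1-e^{-\Lambda_0}$ on $(0,L]$, and $p^\circ dF_{p^\circ}\le d\mu$. For $N\le1$ we have $R_c(p)\le\frac12\ln(1/N)+p/2$. Lemma \ref{le:max}(b) therefore gives
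\[
g(L)\le\frac{1-e^{-\Lambda_0}}2\ln\frac1N+\frac{\mu(L)}2 .
\]
Thus $\rho_\on-g(L)\to\infty$.

\section{}\label{app:fixed}
We prove Theorem \ref{th:fixed}. Here $C$ denotes positive constants that depend neither on $N$ nor on the policy, and $N$ is small. The hypotheses and [L] imply that $\ell(z)\ge z/C$, $|\ell(z)-\alpha z|\le Cz^2$ and $1-B(z)\le Cz$ on $[0,L]$.

\emph{Upper bounds.} For every $p\ge0$,
\[
\frac1{p+\alpha z}-\frac{B(z)}{p+\ell(z)}=\frac{1-B(z)}{p+\ell(z)}+\frac{\ell(z)-\alpha z}{(p+\alpha z)(p+\ell(z))}\le C .
\]
So by Lemma \ref{le:max}(a), every stationary policy satisfies
\begin{equation}\label{eq:tail}
\pi(z)\le C\exp\Big(-\delta\int_z^L\frac{dx}{p(x)+\alpha x}\Big).
\end{equation}
For $p(z)=\eta z$ this reads $\pi(z)\le C(z/L)^{\delta/(\alpha+\eta)}$. Taking $\eta=1$ shows that $\EE_\pi[\ln(1/Z)]<\infty$, so the throughput is at least $\frac12\ln(1/N)-C$. Remark \ref{re:jensen} gives a matching upper bound on $\rho_\on$. By Lemma \ref{le:reduce}, $D_\on=\Theta(N^b)$.

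With $\kappa\equiv b$, a stationary policy has distortion at most $\sigma^2\EE_\pi[1\wedge(N/p(Z))^b]$. For $z_0,\beta>0$,
\begin{equation}\label{eq:moment}
\EE_\pi\big[1\wedge(z_0/Z)^\beta\big]=\beta z_0^\beta\int_{z_0}^\infty\pi(z)z^{-\beta-1}dz .
\end{equation}
There are three cases.
\begin{itemize}
\item If $b\alpha<\delta$, take $p(z)=\eta z$ with a fixed $\eta>0$ such that $\delta/(\alpha+\eta)>b$. With $z_0=N/\eta$ and $\beta=b$, expression \eqref{eq:moment} is $O(N^b)$.
\item If $b\alpha=\delta$, take $p(z)=\eta z$ with $\eta=1/\ln(1/N)$. Since $\delta/(\alpha+\eta)\ge b-b\eta/\alpha$, we have $\pi(z)\le Cz^b$ for $N\le z\le L$. With $z_0=N/\eta$ and $\beta=b$, expression \eqref{eq:moment} is $O(N^b\ln^{b+1}(1/N))$.
\item If $b\alpha>\delta$, take $p(z)=N^{1-s}z^s$ with a fixed $s\in(\delta/(b\alpha),1)$. We have $1/(p+\alpha x)\ge1/(\alpha x)-p/(\alpha x)^2$ and $\int_N^\infty N^{1-s}x^{s-2}dx=1/(1-s)$. So \eqref{eq:tail} gives $\pi(z)=O(z^{\delta/\alpha})$ uniformly for $z\ge N$. With $z_0=N$ and $\beta=sb>\delta/\alpha$, expression \eqref{eq:moment} is $O(N^{\delta/\alpha})$.
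\end{itemize}

\emph{Lower bounds.} For $k$ large enough, $\ell(z)\ge\alpha z/(1+kz)$ on $[0,L]$. This follows from the expansion of $\ell$ near zero, and from $\alpha z/(1+kz)\le\alpha/k$ elsewhere. The function $\chi(z)=ze^{kz}$ then satisfies $\chi'\ge1$ and $\chi'\ell\ge\alpha\chi$. Hence $\frac d{dt}\chi(Z)\le-p-\alpha\chi(Z)$ between arrivals. With $S=T_{n+1}-T_n$, it follows that
\begin{equation}\label{eq:budget}
\int_0^te^{\alpha s}p(T_n+s)\,ds\le\chi(L)\qquad\text{on }\{S>t\}.
\end{equation}

Consider an online policy, condition on the past at time $T_n$, and put $x(s)=N+\EE[p(T_n+s)\mid S>s]$. For $s\le t$, conditioning on $S>t$ instead gives the same value, because arrivals after $T_n+s$ are independent of the past at that time. Let $t_N=\alpha^{-1}\ln(1/N)$. Taking the expectation of \eqref{eq:budget} given $S>t_N$ yields
\[
\int_0^{t_N}e^{\alpha s}x(s)\,ds\le\chi(L)+\frac1\alpha=:K .
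\]
By Jensen's inequality and then H\"older's inequality, the expected integral of the distortion $\sigma^2(1+p/N)^{-b}$ over $[T_n,T_n+S\wedge t_N]$ is at least
\[
\sigma^2N^b\int_0^{t_N}e^{-\delta s}x(s)^{-b}\,ds\ge\frac{\sigma^2N^b}{K^b}\Big(\int_0^{t_N}e^{(b\alpha-\delta)s/(b+1)}\,ds\Big)^{b+1}.
\]
These intervals do not overlap, and on average $\delta(T-t_N)$ of them begin before time $T-t_N$. Therefore $D_{\rm fix}$ is at least $\delta$ times the right side. In the three cases of the theorem, this has order $N^b$, $N^b\ln^{b+1}(1/N)$ and $N^{\delta/\alpha}$, respectively.

\end{document}
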